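# Necessary Optimality Conditions in Vector Optimization under Marginal Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finite dimensional vector problems with inequality, equality and set constraints are studied. The data are Hadamard directionally differentiable at the optimal point, and the equality constraints are continuous near it. Cambini derived a maximum principle on a cone $U$ of directions from two hypotheses: convexity of the linearized image, and an inclusion involving the tangent cone to the set defined by the equality and set constraints. It is proved here that, when $U$ is a possibly nonconvex tent of the set constraint, the inclusion can be replaced by a condition on the derivatives alone. It suffices that the marginal function of the linearized problem be locally semiconvex in the right-hand side of the equalities, for a non-null set of auxiliary costs. The number of equalities is arbitrary and their derivative may be nonlinear. A converse is proved for closed cones, open families of homogeneous costs and equalities whose derivative has a spanning range: convexity of the marginal functions is equivalent to the validity of the principle for all the problems obtained by adding one variable and one budget constraint. Examples show that neither a hyperplane of costs nor Lipschitz marginal functions are enough.

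**Keywords** Vector Optimization, Maximum Principle Conditions, Image Space, Marginal Function, Hidden Convexity.

**AMS Math. Subj. Class.** 90C29, 90C46, 90C31

**JEL Class.** C61

## 1 Introduction

A maximum principle for a constrained vector problem asserts that, for one nonzero multiplier, the directional derivative of the Lagrangian is nonpositive on a whole cone $U$ of directions. Cambini [7] proved it for Hadamard directionally differentiable data and for the cones that he called $U$-regular. At an efficient point, $U$-regularity is equivalent to the principle itself [7, Theorem 4.2], so the strength of the result lies in the conditions which ensure it. The basic one [7, Theorem 4.4 ii)] asks that the linearized image of $U$, enlarged by the ordering cones, be convex, and that

$$U\cap Ker_{\partial h}\subseteq T(X\cap S,x_0). \tag{1.1}$$

Here $X$ is the set constraint, $S$ is the zero set of the equality constraint $h$, and $Ker_{\partial h}$ is the zero set of its directional derivative. Inclusion (1.1) is not a property of the derivatives, since it involves the solutions of $h(x)=0$.

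The classical way of avoiding (1.1) requires a *linear* derivative of $h$ and a *convex* cone. Halkin [12] showed that it is then enough for $h$ to be continuous near the point and differentiable at it; see also [5]. Multiobjective versions with a set constraint are given in [10, 14]. General convex approximations of $X$ are treated by Boltyanskii's tents [6] and by QDQ approximating cones [18, 19].

Outside this framework, the rules known to the author are of two kinds. Some replace directional derivatives by subdifferentials of Lipschitz data [13, 20]. The others assume a constraint qualification, as in [11] for directionally differentiable data, in [8] for quasidifferentiable data, and in [15, 16] for smooth data on nonconvex cones.

The purpose of this paper is to remove both linearity and convexity of the cone, without assuming (1.1). Convexity of the linearized image is not sufficient for this. It turns out that convexity in one more dimension is sufficient. The additional coordinate is an auxiliary cost, which has to range over a non-null family.

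Section 2 fixes the setting. Section 3 proves that convex marginal functions force an equation to remain solvable under continuous perturbations, and deduces a necessary condition in the image space. Section 4 contains the main result (Theorem 4.1), a converse for a family of problems (Theorem 4.2), and two classes of equality constraints with nonlinear derivative. Section 5 deals with differentiable equality constraints and compares the results with the earlier ones.

## 2 Statement of the problem

The notation follows [7]. The problem is

$$P:\qquad C\_\max f(x),\qquad g(x)\in V,\qquad h(x)=0,\qquad x\in X.$$

The functions $f,g,h$ map an open set $A\subseteq\mathbb R^n$ into $\mathbb R^s,\mathbb R^m,\mathbb R^p$, with $s\ge1$ and $m,p\ge0$, and $X\subseteq A$. The cones $C$ and $V$ are closed, convex and pointed, with nonempty interior. Put

$$k=s+m+p,\qquad F=(f,g,h),\qquad K=C\times V\times\{0\},\qquad S=h^{-1}(0).$$

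The positive polar of $K$ is $K^+=C^+\times V^+\times\mathbb R^p$. A cone is a set stable under multiplication by positive numbers, $|\cdot|$ is the Euclidean norm, and "null" refers to Lebesgue measure. The symbols $T(X,x_0)$ and $I(X,x_0)$ denote the Bouligand tangent cone and the cone of interior directions.

As in [7], the reference point $x_0$ is feasible and $g(x_0)=0$. It is called *weakly efficient* if no feasible $x$ near $x_0$ satisfies $f(x)-f(x_0)\in\operatorname{Int}C$. Every local efficient point has this property.

**$(H_N)$** *For every $v\in\mathbb R^n$ the following limit exists in $\mathbb R^k$:*

$$F'(x_0;v)=\lim_{t\downarrow0,\ v'\to v}\frac{F(x_0+tv')-F(x_0)}{t}.$$

The map $F'(x_0;\cdot)$ is then continuous and positively homogeneous.

**Definition 2.1** Let $Z\subseteq\mathbb R^N$ be a nonempty cone, and let $\Psi:Z\to\mathbb R^n$ be continuous and positively homogeneous. The pair $(Z,\Psi)$ is a *tent* of $X$ at $x_0$ if, for every compact $\Sigma\subseteq Z$, there are $t_j\downarrow0$ and continuous maps $\Phi_j:\Sigma\to X$ such that $(\Phi_j-x_0)/t_j\to\Psi$ uniformly on $\Sigma$. When $\Psi$ is the identity, the cone $Z$ itself is called a tent.

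**Remark 2.1** The name is taken from [6], but convexity is not required here. The following are tents.

- Any pair $(Z,\Psi)$ for which a continuous map $\Phi$, defined on $Z$ near the origin and with values in $X$, satisfies $\Phi(z)=x_0+\Psi(z)+o(|z|)$. Take $\Phi_j(z)=\Phi(t_jz)$. The same rescaling applies to QDQ approximating cones [18, Definition 3.2].
- Any nonempty subcone of $I(X,x_0)$. By compactness, $x_0+t\Sigma\subseteq X$ for small $t$.
- The relative interior of $T(X,x_0)$, if $X$ is convex. A compact subset $\Sigma$ of it lies in the convex hull of finitely many feasible directions, so again $x_0+t\Sigma\subseteq X$ for small $t$.

From now on a pair $(Z,\Psi)$ is given, with $Z$ a nonempty cone and $\Psi$ continuous and positively homogeneous, and $U=\Psi(Z)$.

**$(H_T)$** *If $p\ge1$, then $(Z,\Psi)$ is a tent of $X$ at $x_0$ and $h$ is continuous near $x_0$. If $p=0$, then $U\subseteq T(X,x_0)$.*

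Write

$$D(z)=(D_f(z),D_g(z),D_h(z))=F'(x_0;\Psi(z)),\qquad D_{fg}=(D_f,D_g),\qquad K_U=D(Z).$$

The maximum principle on $U$ is the following statement.

**$(C_N)$** *There is $\alpha=(\alpha_f,\alpha_g,\alpha_h)\in K^+$, $\alpha\neq0$, such that $\alpha^TF'(x_0;v)\le0$ for all $v\in\operatorname{Cl}U$.*

By continuity, it is enough to check that $\alpha^TD\le0$ on $Z$.

**Definition 2.2** A *base cost* is a function $\nu:Z\to\mathbb R$ with compact sublevel sets such that $\nu(z)\ge|z|$. A *price* is a vector $\xi\in\mathbb R^N$ with $|\xi|\le1/2$. The corresponding *cost* and *marginal function* are

$$c_\xi(z)=\nu(z)+\xi^Tz,\qquad \theta_\xi(w)=\inf\{c_\xi(z):z\in Z,\ D(z)\in w+K\},\quad w\in\mathbb R^k.$$

Since $c_\xi\ge\nu/2$, the infimum is attained when it is finite. The effective domain of $\theta_\xi$ is $K_U-K$. Points of $\mathbb R^k$ are also written $w=(a,b)$, with $a\in\mathbb R^{s+m}$ and $b\in\mathbb R^p$.

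A function $\theta:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ is *semiconvex near $0$* if $\theta+M|\cdot|^2$ is convex on some ball centred at $0$, for some $M\ge0$. Convex functions and $C^{1,1}$ functions are examples.

## 3 Optimality conditions in the Image Space

This section gives a necessary condition that needs no convexity of the image and no constraint qualification.

### 3.1 Stable solvability of equations

Let $B_\rho$ be the closed ball of radius $\rho$ centred at $0$ in $\mathbb R^p$, with $p\ge1$. The next lemma is the main tool of the paper.

**Lemma 3.1** *Let $\Sigma\subset\mathbb R^N$ be compact, let $\Delta:\Sigma\to\mathbb R^p$ be continuous, and let $\nu:\Sigma\to\mathbb R$ be bounded and lower semicontinuous. Let $\rho>0$ and let $\Xi\subseteq\mathbb R^N$ be a non-null set. Suppose that, for every $\xi\in\Xi$, the function*

$$\vartheta_\xi(b)=\inf\{\nu(z)+\xi^Tz:z\in\Sigma,\ \Delta(z)=b\}$$

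*is finite and convex on $B_\rho$. Then every continuous $H:\Sigma\to\mathbb R^p$ with $|H-\Delta|<\rho$ on $\Sigma$ has a zero.*

*Proof* Replacing $\Sigma$ by $\Delta^{-1}(B_\rho)$, assume that $\Delta(\Sigma)=B_\rho$.

*Step 1: convexification.* The set

$$G=\{(z,\Delta(z),r):z\in\Sigma,\ \nu(z)\le r\le\sup\nu\}$$

is compact, and so is its convex hull $\operatorname{Co}G$. Hence

$$\varphi(z,b)=\inf\{r:(z,b,r)\in\operatorname{Co}G\}$$

is proper, convex and lower semicontinuous, with domain contained in $\operatorname{Co}\Sigma\times B_\rho$.

Let $\xi\in\Xi$. If $(z,b,r)$ is a convex combination of points $(z_i,b_i,r_i)\in G$ with weights $\lambda_i$, then

$$r+\xi^Tz\ge\sum_i\lambda_i\vartheta_\xi(b_i)\ge\vartheta_\xi(b).$$

Also $\varphi(z,\Delta(z))\le\nu(z)$ on $\Sigma$. Therefore

$$\min_z\,[\varphi(z,b)+\xi^Tz]=\vartheta_\xi(b)\qquad\forall b\in B_\rho. \tag{3.1}$$

Let $\sigma_\xi(b)$ be the set of minimizers in (3.1). It is a compact convex subset of $\operatorname{Co}\Sigma$. It contains the minimizers in the definition of $\vartheta_\xi(b)$, which exist by compactness. In particular,

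$$\sigma_\xi(b)=\{z\}\quad\Longrightarrow\quad z\in\Sigma\ \text{ and }\ \Delta(z)=b. \tag{3.2}$$

On $\operatorname{Int}B_\rho$ the function $\vartheta_\xi$ is continuous, so $\sigma_\xi$ has a closed graph there.

*Step 2: a Lipschitz map.* Suppose that $H$ has no zero. Choose $\eta>0$ such that $|H|\ge2\eta$ and $|H-\Delta|\le\rho-2\eta$ on $\Sigma$. Extend $\Delta-H$ by Tietze's theorem, retract onto $B_{\rho-2\eta}$ and mollify. This gives a smooth map $e:\mathbb R^N\to B_{\rho-2\eta}$ with $|e-(\Delta-H)|\le\eta$ on $\Sigma$. Thus

$$|\Delta(z)-e(z)|\ge\eta\qquad\forall z\in\Sigma. \tag{3.3}$$

Let $R=(R_1,R_2)=(I+\partial\varphi)^{-1}$ be the proximal map of $\varphi$. It is defined on all of $\mathbb R^N\times\mathbb R^p$ and is nonexpansive [17, 20]. For $\zeta=(\zeta_1,\zeta_2)$ put

$$\Theta(\zeta)=\big(R_1(\zeta)-\zeta_1,\ R_2(\zeta)-e(R_1(\zeta))\big).$$

This is a locally Lipschitz map of $\mathbb R^{N+p}$ into itself.

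Call $\zeta$ *regular* if $R$ is differentiable at $\zeta$ and $\Theta'(\zeta)$ is invertible. By Rademacher's theorem and the area formula [9], $\Theta$ maps the nonregular points onto a null set. By Fubini's theorem, $\Xi\times\operatorname{Int}B_\eta$ is not null. Hence there are $\xi\in\Xi$ and $y\in\mathbb R^p$, with $|y|<\eta$, such that every point of $\Theta^{-1}(\xi,y)$ is regular.

*Step 3: a fixed point.* Kakutani's theorem applies to the map $z\mapsto\sigma_\xi(e(z)+y)$ on $\operatorname{Co}\Sigma$. It gives $z$ and $b$ such that

$$z\in\sigma_\xi(b),\qquad b=e(z)+y\in\operatorname{Int}B_\rho. \tag{3.4}$$

Take $\beta\in\partial\vartheta_\xi(b)$. By (3.1),

$$\varphi(z',b')+\xi^Tz'\ge\vartheta_\xi(b)+\beta^T(b'-b)\qquad\forall (z',b'),$$

with equality on $\sigma_\xi(b)\times\{b\}$. Hence $(-\xi,\beta)\in\partial\varphi(z',b)$ for every $z'\in\sigma_\xi(b)$, that is,

$$R(z'-\xi,\,b+\beta)=(z',b)\qquad\forall z'\in\sigma_\xi(b). \tag{3.5}$$

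In particular, $\zeta=(z-\xi,b+\beta)$ satisfies $\Theta(\zeta)=(\xi,y)$, so $\zeta$ is regular.

*Step 4: the minimizer is unique.* Suppose that $z+d\in\sigma_\xi(b)$ with $d\ne0$, and put $\hat d=(d,0)$. By (3.5) and the convexity of $\sigma_\xi(b)$,

$$R(\zeta+t\hat d)=R(\zeta)+t\hat d\qquad\forall t\in[0,1].$$

So the matrix $L=I-R'(\zeta)$ satisfies $L\hat d=0$. Since $R$ is nonexpansive, $L+L^T$ is positive semidefinite. From $\hat d^T(L+L^T)\hat d=0$ it follows that $(L+L^T)\hat d=0$, whence $\hat d^TL=0$.

The first $N$ rows of $\Theta'(\zeta)$ are those of $-L$. Therefore $\hat d^T\Theta'(\zeta)=0$, against the regularity of $\zeta$.

Thus $\sigma_\xi(b)=\{z\}$. By (3.2) and (3.4), $z\in\Sigma$ and $|\Delta(z)-e(z)|=|y|<\eta$. This contradicts (3.3). □

**Remark 3.1** The use of a fixed point theorem in place of the inverse function theorem goes back, in this setting, to Halkin [12]. The parametrization of $\partial\varphi$ by $R$ is Minty's [17]; for its use with the area formula see [1]. A related phenomenon is that convexity of an open family of projections forces a closed set to contain manifolds [2]. The proof above neither assumes nor constructs a continuous selection of minimizers.

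### 3.2 The necessary condition

**Lemma 3.2** *Suppose that $(H_N)$ and $(H_T)$ hold, that $p\ge1$, and that $x_0$ is weakly efficient. Let $\Sigma\subseteq Z$ be compact, with $D_{fg}(\Sigma)\subseteq\operatorname{Int}C\times\operatorname{Int}V$. Then $D_h$ is the uniform limit on $\Sigma$ of continuous maps without zeros.*

*Proof* Take $t_j$ and $\Phi_j$ from Definition 2.1, and put $F_j=(F\circ\Phi_j-F(x_0))/t_j$. By $(H_N)$, $F_j(z_j)\to D(z)$ whenever $z_j\to z$ in $\Sigma$, also along subsequences. Since $D$ is continuous and $\Sigma$ is compact, $F_j\to D$ uniformly.

For large $j$, every $x\in\Phi_j(\Sigma)\subseteq X$ is therefore close to $x_0$ and satisfies $f(x)-f(x_0)\in\operatorname{Int}C$ and $g(x)\in\operatorname{Int}V$. By weak efficiency, $h(x)\ne0$. The maps $h\circ\Phi_j/t_j$ have the required properties. □

**Theorem 3.1** *Suppose that $(H_N)$ and $(H_T)$ hold and that $x_0$ is weakly efficient. Let $a\in\operatorname{Int}C\times\operatorname{Int}V$.*

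*i) If $p=0$, then $a\notin K_U-K$.*

*ii) If $p\ge1$ and $\nu$ is any base cost, then the prices $\xi$ for which $\theta_\xi(a,\cdot)$ is finite and semiconvex near $0$ form a null set.*

*Proof* i) Otherwise some $v\in T(X,x_0)$ has $F'(x_0;v)\in\operatorname{Int}C\times\operatorname{Int}V$. The points of a sequence in $X$ defining $v$ are then eventually feasible and violate weak efficiency, as in [7, Theorem 3.3].

ii) Suppose that the set is not null. A function which is finite and semiconvex near $0$ is bounded near $0$, and a countable union of null sets is null. So there are an integer $j\geq1$ and a non-null set $\Xi$ of prices with the following property: for $\xi\in\Xi$, on the ball $B_{1/j}$, the function $\theta_\xi(a,\cdot)$ is at most $j$ and $\theta_\xi(a,\cdot)+j|\cdot|^2$ is convex.

The set

$$\Sigma=\{z\in Z:\nu(z)\le2j,\ D_{fg}(z)\in a+C\times V\}$$

is compact. Since $c_\xi\ge\nu/2$, it contains the minimizers defining $\theta_\xi(a,b)$ for $\xi\in\Xi$ and $b\in B_{1/j}$.

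Apply Lemma 3.1 with $\Delta=D_h$, $\rho=1/j$, and $\nu+j|D_h|^2$ in place of $\nu$. Every continuous map close enough to $D_h$ on $\Sigma$ has a zero. This contradicts Lemma 3.2. □

## 4 Optimality conditions in the Decision Space: the nondifferentiable case

The condition of Section 3 is now turned into a multiplier rule, and it is examined to what extent the hypotheses are needed.

### 4.1 Marginal convexity as a $U$-regularity condition

**Theorem 4.1** *Suppose that $(H_N)$ and $(H_T)$ hold and that $x_0$ is weakly efficient. Assume that:*

*$(R_1)$ the set $K_U-K$ is convex;*

*$(R_2)$ either $p=0$, or there are a base cost, a point $a\in\operatorname{Int}C\times\operatorname{Int}V$ and a non-null set of prices $\xi$ for which $\theta_\xi(a,\cdot)$ is semiconvex near $0$.*

*Then $(C_N)$ holds. If $p=0$ or $\operatorname{Co}D_h(Z)=\mathbb R^p$, then $(\alpha_f,\alpha_g)\ne0$.*

*Proof* If $K_U-K=\mathbb R^k$, then Theorem 3.1 i) is violated when $p=0$. When $p\ge1$, all the marginal functions are finite everywhere, and $(R_2)$ contradicts Theorem 3.1 ii).

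So the convex cone $K_U-K$ is not the whole space, and some $\alpha\ne0$ satisfies

$$\alpha^T(D(z)-q)\le0\qquad\forall z\in Z,\ \forall q\in K.$$

Scaling $q$ gives $\alpha\in K^+$, and $q=0$ gives $\alpha^TD\le0$ on $Z$.

Finally, if $(\alpha_f,\alpha_g)=0$, then $p\geq1$ and $\operatorname{Co}D_h(Z)$ lies in the half-space $\{b:\alpha_h^Tb\le0\}$. □

**Remark 4.1** The theorem can be combined with (1.1). Split $h=(h^1,h^2)$. It suffices that $(H_T)$ and $(R_2)$ hold for the reduced problem with set constraint $X\cap\{h^1=0\}$, equality constraint $h^2=0$, and cone $\{z\in Z:D_{h^1}(z)=0\}$. Indeed, if $K_U-K=\mathbb R^k$, then the corresponding set of the reduced problem is also the whole space, and Theorem 3.1 applies to that problem.

For $h^1=h$, the requirement is exactly (1.1). This recovers [7, Theorem 4.4 ii)], whose remaining case $\operatorname{Co}D_h(Z)\ne\mathbb R^p$ is trivial.

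Both $(R_1)$ and $(R_2)$ follow from the convexity of the linearized image with the cost added as one more coordinate.

**Corollary 4.1** *Suppose that $(H_N)$ and $(H_T)$ hold and that $x_0$ is weakly efficient. If, for some base cost and a non-null set of prices, the set*

$$\{(D(z),c_\xi(z)):z\in Z\}+(-K)\times\mathbb R_+ \tag{4.1}$$

*is convex, then $(C_N)$ holds.*

*Proof* The set (4.1) is the epigraph of $\theta_\xi$, and its projection on $\mathbb R^k$ is $K_U-K$. □

In practice, (4.1) is checked by showing that a convex relaxation of the *linearized* problem is exact. A map $\tilde D$ on a convex set is called *$K$-concave* if $\tilde D(\lambda z+(1-\lambda)z')\in\lambda\tilde D(z)+(1-\lambda)\tilde D(z')+K$ for all $\lambda\in[0,1]$.

**Corollary 4.2** *Suppose that $(H_N)$ and $(H_T)$ hold and that $x_0$ is weakly efficient. Let $\Gamma\supseteq Z$ be a convex cone, let $\tilde D:\Gamma\to\mathbb R^k$ be a $K$-concave extension of $D$, and let $\nu:\Gamma\to\mathbb R$ be a convex function whose restriction to $Z$ is a base cost. Assume that, for a non-null set of prices,*

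$$\forall z\in\Gamma\ \ \exists z'\in Z:\qquad D(z')\in\tilde D(z)+K,\qquad c_\xi(z')\le c_\xi(z). \tag{4.2}$$

*Then $(C_N)$ holds, and its multiplier satisfies $\alpha^T\tilde D\le0$ on $\Gamma$.*

*Proof* By (4.2), the set (4.1) does not change when $(Z,D)$ is replaced by $(\Gamma,\tilde D)$. Hence it is convex, and Corollary 4.1 applies. Moreover, $\alpha^T\tilde D(z)\le\alpha^TD(z')\le0$. □

The next two examples show that $(R_2)$ cannot be dropped, nor weakened in two natural ways. In both, $C=\mathbb R_+$, $m=0$, $x_0=0$ and $Z=U=X$.

**Example 4.1** *(A hyperplane of prices is not enough.)* In $\mathbb R^3$ let

$$X=\{x_1\ge0,\ x_2\le0,\ x_3=0\}\cup\{x_1\ge0,\ x_2\ge0,\ x_3=x_1\},$$

$$f(x)=x_1,\qquad h(x)=x_2+x_1(2x_3-x_1).$$

On the two pieces of $X$, the function $h$ equals $x_2-x_1^2$ and $x_2+x_1^2$ respectively. So the origin is the only feasible point. Here $K_U-K=\mathbb R^2$, hence $(R_1)$ holds and $(C_N)$ fails.

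With $\nu=2x_1+|x_2|$, every price with $\xi_3=0$ gives the convex marginal function

$$\theta_\xi(a,b)=(2+\xi_1)\max\{a,0\}+|b|+\xi_2b.$$

**Example 4.2** *(Lipschitz marginal functions are not enough.)* Identify $\mathbb R^2$ with $\mathbb C$. Let $X=\mathbb R\times\mathbb C$, $f(t,u)=t$, $h(0,0)=0$ and

$$h(t,u)=r\exp(2\pi i\operatorname{Im}u/r),\qquad r=|u|+t^2.$$

The function $h$ is continuous and vanishes only at the origin. Assumption $(H_N)$ holds, with $D_h=|u|\exp(2\pi i\sin\phi)$ for $u=|u|e^{i\phi}$. Thus $K_U=\mathbb R^3$, so $(R_1)$ holds and $(C_N)$ fails.

Take $\nu=|t|+\max\{|u|,2|\operatorname{Im}u|\}$ and $\xi=(\xi_t,\xi_u)$ with $|\xi|\le1/10$. Then

$$\theta_\xi(a,b)=(1+\xi_t)\max\{a,0\}+|b|\,\mu_\xi(\arg b),$$

where $\mu_\xi(\psi)$ is the minimum of $\max\{1,2|\sin\phi|\}+\operatorname{Re}(\bar\xi_ue^{i\phi})$ over the solutions of $2\pi\sin\phi\equiv\psi \pmod{2\pi}$.

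Some solution has $|\sin\phi|\le1/2$, so $\mu_\xi\le1.1$ and all minimizers have $|\sin\phi|\le0.6$. Each of them continues to a local branch $\phi(\psi)$ with uniformly bounded derivative. Hence $\mu_\xi$, and with it $\theta_\xi$, is Lipschitz. Note that $\theta_0(a,b)=\max\{a,0\}+|b|$ is even convex.

### 4.2 Characterization of marginal convexity

It is not claimed that $(R_2)$ is necessary for a single problem. Convexity of the marginal functions does become necessary when the principle is required to survive the addition of one variable and one budget constraint.

Let $p\ge1$, and fix the following data:

- a nonempty closed cone $Z\subseteq\mathbb R^n$;
- a continuous positively homogeneous map $D:\mathbb R^n\to\mathbb R^k$ such that $D_h(Z)$ spans $\mathbb R^p$;
- a continuous positively homogeneous function $\nu$ on $\mathbb R^n$ with $\nu(z)\ge|z|$ on $Z$;
- a nonempty open set $\Xi$ of prices.

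For $\xi\in\Xi$, $w\in\mathbb R^k$ and $\gamma\in\mathbb R$, let $\mathcal P(\xi,w,\gamma)$ be the following class of problems of type $P$ in $\mathbb R^{n+1}$. They have one additional scalar inequality constraint, so that $V$ is replaced by $V\times\mathbb R_+$. They satisfy $(H_N)$, and $(H_T)$ with the tent $Z\times\mathbb R_+$. In the direction $(z,\tau)$, the derivatives of $(f,g,h)$ and of the additional constraint are

$$D(z)-\tau w\qquad\text{and}\qquad\gamma\tau-c_\xi(z). \tag{4.3}$$

The *linearized member* of the class has set constraint $Z\times\mathbb R_+$, reference point $0$, and the functions (4.3) as its data.

**Theorem 4.2** *With these data, the following conditions are equivalent.*

*i) The function $\theta_\xi$ is convex on $\mathbb R^k$ for every $\xi\in\Xi$.*

*ii) For all $\xi\in\Xi$, $w$ and $\gamma$, every problem in $\mathcal P(\xi,w,\gamma)$ whose reference point is weakly efficient satisfies $(C_N)$ on $Z\times\mathbb R_+$.*

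*iii) The same holds for the linearized members only.*

*Proof* For the class $\mathcal P(\xi,w,\gamma)$, condition $(C_N)$ asks for a nonzero pair $(\alpha,\alpha_0)\in K^+\times\mathbb R_+$ such that

$$\alpha^TD(z)\le\alpha_0c_\xi(z)\quad\forall z\in Z,\qquad \alpha_0\gamma\le\alpha^Tw. \tag{4.4}$$

Put $E=D(Z)-K$. The implication ii)⇒iii) is obvious.

i)⇒ii). Suppose that the reference point is weakly efficient and that (4.4) has no solution. The convex cone

$$\{(y-\tau w,\ \gamma\tau-r):\theta_\xi(y)\le r,\ \tau\ge0\}$$

is the image of $Z\times\mathbb R_+$ under (4.3), minus $K\times\mathbb R_+$. By separation, it equals $\mathbb R^{k+1}$.

In particular, for $a'\in\operatorname{Int}C\times\operatorname{Int}V$ there is $\tau\ge0$ with $\theta_\xi(\tau w+(a',0))\le\gamma\tau-1$. Since $\theta_\xi\ge0$, it follows that $\tau>0$. Put $a=a'/(2\tau)$ and $\hat a=(a,0)\in K$. By homogeneity and the definition of $\theta_\xi$,

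$$\theta_\xi(w+\hat a)\le\theta_\xi(w+2\hat a)<\gamma.$$

The point $w+\hat a$ is interior to the convex cone $E$. Otherwise some $\alpha\ne0$ is nonpositive on $E$ and satisfies $\alpha^T(w+\hat a)\ge0$. Then $\alpha\in K^+$ and $\alpha^T(w+2\hat a)\le0$. These relations force $\alpha^T\hat a=\alpha^Tw=0$, so $(\alpha,0)$ solves (4.4), a contradiction.

Hence $\theta_\xi$ is continuous at $w+\hat a$. So there are $\rho>0$ and $\gamma'<\gamma$ such that $\theta_\xi(w+(a,b))\le\gamma'$ for $b\in B_\rho$.

If $|\xi'-\xi|\le\varepsilon$, then $|c_{\xi'}-c_\xi|\le2\varepsilon c_\xi$ on $Z$. Choose $\varepsilon\in(0,1/2)$ so small that all such $\xi'$ belong to $\Xi$ and

$$\gamma'':=\gamma'\,\frac{1+2\varepsilon}{1-2\varepsilon}<\gamma.$$

For these $\xi'$ and for $b\in B_\rho$, the minimizers defining $\theta_{\xi'}(w+(a,b))$ lie in the compact set

$$\Sigma=\{z\in Z:c_\xi(z)\le\gamma'',\ D_{fg}(z)\in(w_f,w_g)+a+C\times V\}.$$

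By Lemma 3.1, every continuous map close enough to $D_h-w_h$ on $\Sigma$ has a zero. On the other hand, on $\Sigma\times\{1\}$ the derivatives (4.3) of the objective and of all the inequality constraints lie in the interiors of their cones. This contradicts Lemma 3.2.

iii)⇒i). Fix $\xi\in\Xi$, and let $\hat\theta$ be the greatest convex minorant of $\theta_\xi$. Its domain is $\operatorname{Co}E$, which has nonempty interior because $D_h(Z)$ spans $\mathbb R^p$. Take $w\in\operatorname{Int}\operatorname{Co}E$ and $\gamma>\hat\theta(w)$.

Suppose that $(\alpha,\alpha_0)$ solves (4.4). Then $\alpha^Ty\le\alpha_0\theta_\xi(y)$ on $E$, hence $\alpha^Ty\le\alpha_0\hat\theta(y)$ on $\operatorname{Co}E$. Thus $\alpha_0\gamma\le\alpha_0\hat\theta(w)$, which gives $\alpha_0=0$. Now $\alpha$ is nonpositive on $\operatorname{Co}E$ and nonnegative at the interior point $w$, so $\alpha=0$. Therefore (4.4) has no nonzero solution.

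By iii), the origin is not weakly efficient for the linearized member. So there is $(z,\tau)\in Z\times\mathbb R_+$, different from $0$, with

$$D(z)\in\tau w+K,\qquad c_\xi(z)\le\gamma\tau.$$

If $\tau=0$, then $z=0$. Hence $\tau>0$ and $\theta_\xi(w)\le\gamma$. This proves that $\theta_\xi=\hat\theta$ on $\operatorname{Int}\operatorname{Co}E$.

Finally, $\theta_\xi$ is lower semicontinuous, since $c_\xi$ is coercive on the closed set $Z$. For $y\in\operatorname{Co}E$ and $w$ as above,

$$\theta_\xi(y)\le\liminf_{t\downarrow0}\hat\theta((1-t)y+tw)\le\hat\theta(y).$$

So $\theta_\xi=\hat\theta$ everywhere. □

The equivalence of ii) and iii) says that higher order terms never destroy the maximum principle for such a family. The openness of $\Xi$ cannot be omitted: extend Example 4.1 with $w=0$ and $\gamma=1$.

### 4.3 Equality constraints with nonlinear derivative

In the next two results, $p$ is arbitrary and no regularity of the solution set of $h(x)=0$ is assumed. The first one concerns data which depend, with arbitrary signs, on the norms of blocks of variables.

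**Corollary 4.3** *Let $x_0\in\operatorname{Int}X$ be weakly efficient, let $(H_N)$ hold, and let $h$ be continuous near $x_0$. Suppose that $\mathbb R^n=\mathbb R^{n_0}\times\dots\times\mathbb R^{n_l}$ and*

$$F'(x_0;v)=A_0v_0+\sum_{j=1}^l\big(A_jv_j+\|v_j\|_j\,q_j\big),$$

*where the $A_j$ are matrices, $q_j\in\mathbb R^k$, and the $\|\cdot\|_j$ are norms. If $\operatorname{rank}[A_j\ \,q_j]\le n_j$ for $j=1,\dots,l$, then $(C_N)$ holds with $U=\mathbb R^n$.*

*Proof* Let $\Gamma=\{(v,r):\|v_j\|_j\le r_j,\ j=1,\dots,l\}$, and let $Z$ be the subset on which all these inequalities are equalities. Put

$$\Psi(v,r)=v,\qquad \tilde D(v,r)=A_0v_0+\sum_j(A_jv_j+r_jq_j),\qquad \nu=\lambda\Big(|v_0|+\sum_jr_j\Big),$$

with $\lambda$ so large that $\nu(z)\ge|z|$ on $\Gamma$.

Given a point of $\Gamma$, move $(v_j,r_j)$ along a line parallel to a nonzero vector of $\ker[A_j\ \,q_j]$. The line meets $\Gamma$ in a closed interval which is not the whole line. On this interval $\tilde D$ is constant, while $c_\xi$ is affine and nonnegative. So $c_\xi$ attains its minimum at an endpoint, where $\|v_j\|_j=r_j$.

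Treating the blocks one at a time proves (4.2) for every price. Corollary 4.2 applies. □

Moving along a kernel is the usual device of rank reduction arguments [3]. The rank bound cannot be omitted, as $f(x)=\|x\|$, $h(x)=x$ shows.

Inclusion (1.1) may fail in this class even when $D_h$ is onto. On $\mathbb R^2\times\mathbb R^2$, take

$$h(y,u)=(\|y\|_\infty-y_1)-(\|u\|_\infty-u_1)+|y|^2+|u|^2.$$

The direction $(1,0,1,0)$ belongs to $Ker_{\partial h}$ but is not tangent to $S$.

The second result transfers the classical least element argument for complementarity problems [21]. The order structure is needed only for the derivatives.

**Corollary 4.4** *Let $x_0\in\operatorname{Int}X$ be weakly efficient, let $(H_N)$ hold, and let $h$ be continuous near $x_0$. Write directions as $(y,u)\in\mathbb R^p\times\mathbb R^{n-p}$, and suppose that $D=F'(x_0;\cdot)$ has the following properties:*

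*a) $D$ is concave with respect to $C\times V\times\mathbb R^p_+$;*

*b) for $t>0$, $i=1,\dots,p$ and all $(y,u)$, with $e_i$ the $i$-th unit vector,*
$$D(y-te_i,u)-D(y,u)\in C\times V\times\{b:b_j\ge0\ \ \forall j\ne i\};$$

*c) $D_h(y,0)\ge0$ implies $y\ge0$.*

*Then $(C_N)$ holds with $U=\mathbb R^n$ and $\alpha_h\ge0$.*

*Proof* Let $\Gamma=\{(y,u,b):b\le D_h(y,u)\}$, which is a closed convex cone, and let $Z$ be the subset where $b=D_h(y,u)$. Put

$$\Psi(y,u,b)=(y,u),\qquad \tilde D=(D_{fg}(y,u),b),\qquad \nu=2\sum_iy_i+\lambda(|u|+|b|).$$

By c) and the compactness of the unit sphere, $\nu(z)\ge|z|$ on $\Gamma$ for large $\lambda$. Every cost $c_\xi$ is strictly increasing in each $y_i$.

Given $(y,u,b)\in\Gamma$, minimize $c_\xi(y',u,b)$ over the $y'$ such that

$$D_h(y',u)\ge b,\qquad D_{fg}(y',u)\in D_{fg}(y,u)+C\times V.$$

A minimizer exists by coercivity. If the $i$-th inequality in $D_h(y',u)\ge b$ were strict, then by b) and continuity $y'_i$ could be lowered. So the minimizer gives a point of $Z$, and (4.2) holds.

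Corollary 4.2 applies. Testing its conclusion at $(0,0,-e_i)\in\Gamma$ gives $\alpha_h\ge0$. □

For instance, let $h(y,u)=\min\{y,G(y,u)\}$ componentwise, at a feasible point with $y=0$. Suppose that $G$ is continuous near the point, and that $f,g,G$ are Fréchet differentiable at it. Then a), b) and c) hold if $-\partial(f,g)/\partial y_i\in C\times V$ for all $i$ and $\partial G/\partial y$ has nonpositive off-diagonal entries. This matrix may be singular.

## 5 Optimality conditions in the differentiable case

Suppose now that $h$ is Fréchet differentiable at $x_0$. The case of convex tents is known in substance [6, 10, 12, 14, 19]. It is derived here to show that it is contained in Theorem 4.1.

**Theorem 5.1** *Suppose that $(H_N)$ and $(H_T)$ hold and that $x_0$ is weakly efficient. Let $h$ be Fréchet differentiable at $x_0$, and let the directional derivative of $(f,g)$ be concave with respect to $C\times V$. If $Z$ is convex and $\Psi$ is linear, then $(C_N)$ holds.*

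*Proof* Replacing $Z$ by its relative interior does not change $\operatorname{Cl}U$. Let $\delta(z)$ be the distance of $z$ from the relative boundary of $Z$. It is positive and concave on $Z$. Hence $\nu(z)=|z|+1/\delta(z)$ is a convex base cost; the last term is omitted if $Z$ is a subspace. Apply Corollary 4.2 with $\Gamma=Z$. □

For nonconvex cones, the auxiliary costs can be taken linear. Let $J_F(x_0)$ denote the Jacobian matrix.

**Theorem 5.2** *Let $F$ be Fréchet differentiable at the weakly efficient point $x_0$, and let $(H_T)$ hold for a closed cone $Z=U$, with $\Psi$ the identity. Suppose that there is a non-null set of vectors $c\in\mathbb R^n$ such that $c^Tv>0$ on $U\setminus\{0\}$ and the set*

$$\{(J_F(x_0)v,\ c^Tv):v\in U\}+(-K)\times\mathbb R_+$$

*is convex. Then there is $\alpha\in K^+\setminus\{0\}$ such that*

$$\alpha^TJ_F(x_0)v\le0\qquad\forall v\in\operatorname{Cl}\operatorname{Co}U.$$

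*Proof* The vectors which are positive on $U\setminus\{0\}$ are covered by countably many balls $\{c:|c-c_0|<\delta/2\}$, where $\delta>0$ and $c_0^Tv\ge\delta|v|$ on $U$. One of these balls contains a non-null part of the given set. Apply Corollary 4.1 with $\nu(v)=c_0^Tv/\delta$ and $\xi=(c-c_0)/\delta$. The inequality extends to $\operatorname{Cl}\operatorname{Co}U$ by linearity. □

The results can now be compared with the earlier ones.

- For $p=0$, Theorem 4.1 reduces to [7, Theorem 4.4 iii)]. For $p\ge1$ and $h$ continuous, it replaces (1.1) on a tent by a condition on the derivatives. In the form of Remark 4.1 it also contains [7, Theorem 4.4 ii)].
- By Remark 2.1, Theorem 5.1 applies to a nonempty convex cone $I(X,x_0)$, and to $T(X,x_0)$ for any convex $X$. It thus covers [7, Theorem 5.5 iii)–v)] and the rule of [4], with $f$ and $g$ Hadamard differentiable as the definition of $U$-regularity requires. It also covers Halkin's rule [12] and the multiplier rule on a single Boltyanskii or QDQ approximating cone.
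- Those rules need both a linear derivative of $h$ and a convex cone. Theorem 4.1 needs neither: Corollaries 4.3 and 4.4 dispense with the first requirement, and Theorem 5.2 with the second.
- Theorem 4.1 does not contain the rules with limiting or Clarke normal cones for arbitrary closed sets [20], since it requires a tent. On the other hand, it does not require Lipschitz data, and it gives one multiplier for the exact directional derivative on the whole of $U$.
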